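# ON CONSTRAINT QUALIFICATIONS FOR DISCRETE-TIME CONTROL SYSTEMS THAT ARE INDEPENDENT OF THE DYNAMICS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Arimoto [1, Theorem 1] proved a multiplier rule for multi-stage processes with mixed constraints $g_t(x_t,u_t)\ge0$. He assumed that the sets of permitted decisions are convex and that the active constraints have linearly independent gradients with respect to the decision. These hypotheses concern the $g_t$ alone. Once checked, they serve for every process equation and every cost. Doležal [2] and Magnanti [3] treated such problems by mathematical programming.

Later work weakens the rank hypothesis by regarding the whole horizon as one program. Kipka and Gupta [4] use exact penalization, and Andreani, Ascona and de Oliveira [5] use the constant rank of the subspace component condition of [6]. For fixed dynamics this line ends with Guignard's condition [7], which Gould and Tolle [8] showed to be the weakest possible. That condition, however, concerns the tangent cone to the set of all admissible processes. It does not tell which constraints $g_t$ may take the place of Arimoto's.

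This paper answers that question. Let $\delta_t$ be the rank of the active constraints with respect to $(x_t,u_t)$ minus their rank with respect to $u_t$. We introduce conditions of order $d=0,1,2,\dots$ on a single stage, and show that the order needed at stage $t$ is
$$d_t=\delta_{t+1}+\dots+\delta_{N-1}.$$

Sections 2 and 3 give the problem and the conditions. In Section 4, Theorem 1 derives the multiplier rule from them for continuously differentiable data. It contains Arimoto's theorem. It also covers problems in which Abadie's condition for the whole horizon fails, and with it the local error bound and the condition of [6].

Section 5 proves the converse. There the dynamics and costs range over all continuously differentiable functions, and the state may have extra components that do not enter the constraints. With a fixed initial state, the conditions are necessary when the constraints are analytic or semialgebraic (Theorem 2). With an initial state ranging over an arbitrary closed set, the corresponding equivalence holds for all continuously differentiable constraints (Theorem 3).

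Section 6 considers hypotheses which, like Arimoto's, make the same demand of every stage. For analytic or semialgebraic constraints there is no weakest one: his rank condition has exactly two maximal extensions (Theorem 4). Section 7 gives counter-examples.

Three ingredients have earlier sources. Condition A below is of the kind that arises in optimization with several objectives; see Haeser and Ramos [9]. Condition I of Section 6 is a semi-differentiability property in the sense of Penot [10], and its sufficiency alone is essentially a chain rule for that notion. The flat correction of the cost in Section 5 is the device of [8].

## 2. PROBLEM STATEMENT

The state $x_t\in R^n$ and the decision $u_t\in R^r$, where $n,r\ge1$, are subject to
$$x_{t+1}=f_t(x_t,u_t),\qquad g_t(x_t,u_t)\ge0,\qquad t=0,\dots,N-1. \tag{2.1}$$
The number of components of $g_t$ may depend on $t$ and may be zero. An equation may be included as two inequalities. We write $z_t=(x_t,u_t)$ and call a solution $z=(z_0,\dots,z_{N-1})$ of (2.1) with the prescribed initial state an *admissible process*.

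**Problem 1.** For a given $x_0$, minimize $J(z)=\sum_{t=0}^{N-1}\alpha_t(z_t)$ over the admissible processes.

All of $f_t,g_t,\alpha_t$ are of class $C^1$. A prime denotes transposition and $|\cdot|$ is the Euclidean norm. With the signs of [1], put
$$H_t=-\alpha_t+p_t'f_t,\qquad F_t=H_t-v_t'g_t .$$
We say that the *multiplier rule* holds at an admissible $z^*$ if there are vectors $p_{-1},\dots,p_{N-1}$ and $v_0,\dots,v_{N-1}$, with $p_{N-1}=0$, such that at each $z_t^*$
$$p_{t-1}=\frac{\partial F_t}{\partial x},\qquad \frac{\partial F_t}{\partial u}=0,\qquad v_t^{(i)}\le0,\qquad v_t^{(i)}g_t^{(i)}=0 . \tag{2.2}$$

## 3. PRELIMINARY FORMULATIONS

A *stage* is a pair $(g,z^*)$ with $g(z^*)\ge0$. By translation we always take the reference point to be $0$, and we normalize $\alpha_t(0)=0$. The *tangent cone* of a set containing $0$ consists of all limits of $z^k/\tau_k$ with $z^k$ in the set and $\tau_k\downarrow0$.

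Let $C$ and $D$ be the Jacobians at $0$, in $x$ and in $u$, of those components of $g$ that vanish at $0$. Put
$$G=\{(x,u);\ g(x,u)\ge0\},\qquad U(x)=\{u;\ (x,u)\in G\},$$
$$L=\{(\xi,\eta);\ C\xi+D\eta\ge0\},\qquad L(\xi)=\{\eta;\ (\xi,\eta)\in L\}.$$
Let $T$ be the tangent cone of $U(0)$. The tangent cone of $G$ lies in $L$, and so $T\subset L(0)$. We write $e(\xi,\eta)$ for the sum of the components of $C\xi+D\eta$. The *defect* of the stage is
$$\delta=\operatorname{rank}(C\ \ D)-\operatorname{rank}D .$$
It is the codimension of $V=\{\xi;\ C\xi\in\operatorname{range}D\}$.

Let $Q_d$ be the set of functions $q(\eta)=\max(c_0'\eta,\dots,c_d'\eta)$ on $R^r$. The $c_j$ need not be distinct, so $Q_d\subset Q_{d+1}$.

**Condition A(d).** Every $q\in Q_d$ that is nonnegative on $T$ is nonnegative on $L(0)$.

**Condition B(d).** The set $L(\xi)$ is nonempty for every $\xi$. Moreover, let $q\in Q_d$ be nonnegative on $L(0)$, let $(\bar\xi,\bar\eta)\in L$, and let $\varepsilon>0$. Then there is $M>0$ such that, whenever $0<\tau<1/M$ and $|\xi-\bar\xi|<1/M$, some $\eta$ satisfies
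$$|\eta|\le M,\qquad (\tau\xi,\tau\eta)\in G,\qquad q(\eta-\bar\eta)\le\varepsilon .$$

Thus A(0) is Guignard's condition for $U(0)$: the closed convex hull of $T$ is $L(0)$. Condition B says that, after a small displacement of the state, a permitted decision does almost as well as a linearized one in $d+1$ linear criteria.

For a sequence of stages we attach the subscript $t$ to these objects and put $d_t=\sum_{j>t}\delta_j$. Let $\theta$ be the first $t$ with $T_t\ne\{0\}$, that is, the first stage whose decision is not isolated. If there is none, let $\theta=N-1$.

Let $\Phi_t$ and $\ell_t$ be the derivatives of $f_t$ and $\alpha_t$ at $0$. A *linearized process* is a sequence $\zeta_t=(\xi_t,\eta_t)\in L_t$ with $\xi_{t+1}=\Phi_t\zeta_t$. Its cost is $\ell(\zeta)=\sum\ell_t(\zeta_t)$. Farkas' lemma gives, for each $\xi\in R^n$:

**(F)** *Multipliers satisfying (2.2) and $p_{-1}'\xi\le0$ exist if and only if $\ell(\zeta)\ge0$ for every linearized process whose initial state is a nonnegative multiple of $\xi$.*

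The case $\xi=0$ characterizes the multiplier rule.

Finally, a real-valued sublinear function $h$ is the support function of a compact convex set. We call the dimension of that set the *order* of $h$. The order is at most $d$ exactly when $h(y)+h(-y)=0$ on a subspace of codimension at most $d$. It is not increased by adding a linear function or by composing with a linear map.

## 4. NECESSARY CONDITION

**Theorem 1.** *Let $z^*$ be locally optimal in Problem 1. Assume that stage $t$ satisfies A($d_t$) for every $t$, and B($d_t$) for every $t>\theta$. Then*

i) *the multiplier rule holds at $z^*$;*

ii) *$(\partial H_t/\partial u)\,\eta\le0$ at $z_t^*$ for all $\eta\in L_t(0)$. If $U_t(x_t^*)$ is convex, this applies to $\eta=u-u_t^*$ for every $u\in U_t(x_t^*)$.*

*Proof.* Put $\sigma_N=0$ and define backwards
$$h_t(\zeta)=\ell_t(\zeta)+\sigma_{t+1}(\Phi_t\zeta),\qquad \sigma_t(\xi)=\inf_{\eta\in L_t(\xi)}h_t(\xi,\eta). \tag{4.1}$$
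By a *tail* we mean a solution $(z_t,\dots,z_{N-1})$ of (2.1) from stage $t$ on. We prove the following for $t=N,\dots,\theta+1$.

$(P_t)$ *The function $\sigma_t$ is real-valued and sublinear, of order at most $\sum_{j\ge t}\delta_j$. If $\tau_k\downarrow0$, $\xi^k\to\xi$ and $\varepsilon>0$, then along a subsequence there are tails that start at the state $\tau_k\xi^k$, tend to $0$, and cost at most $\tau_k(\sigma_t(\xi)+\varepsilon)$.*

The statement $(P_N)$ is trivial. Let $t\ge\theta$ and assume $(P_{t+1})$. Then $h_t$ is sublinear, of order at most $d_t$.

Suppose that $\tau_k\zeta^k\in G_t$ and $\zeta^k\to\zeta$. Then $f_t(\tau_k\zeta^k)/\tau_k\to\Phi_t\zeta$ and $\alpha_t(\tau_k\zeta^k)/\tau_k\to\ell_t(\zeta)$. By $(P_{t+1})$, for each $\varepsilon>0$ there are, along a subsequence, tails that begin with $\tau_k\zeta^k$, tend to $0$, and satisfy
$$\sum_{j\ge t}\alpha_j\le\tau_k\big(h_t(\zeta)+\varepsilon\big). \tag{4.2}$$

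For $\eta\in T_t$ we may take $\zeta^k=(0,\eta^k)\to(0,\eta)$ and place $z_0^*,\dots,z_{t-1}^*$ before these tails. Local optimality and (4.2) show that $h_t(0,\cdot)\ge0$ on $T_t$.

Now let $\bar\eta\in L_t(0)$. Lemma 1 below, applied with a simplex, gives $q\in Q_{d_t}$ with $q\ge h_t(0,\cdot)$ and $q(\bar\eta)=h_t(0,\bar\eta)$. Since $q\ge0$ on $T_t$, Condition A($d_t$) gives $q(\bar\eta)\ge0$. Hence
$$h_t(0,\eta)\ge0\quad\text{for all }\eta\in L_t(0). \tag{4.3}$$

Suppose that $t>\theta$. The first assertion of $(P_t)$ follows from (4.3), B($d_t$) and Lemma 2 below. For the second, choose $\bar\eta\in L_t(\xi)$ with $h_t(\xi,\bar\eta)\le\sigma_t(\xi)+\varepsilon$, and choose any $q\in Q_{d_t}$ with $q\ge h_t(0,\cdot)$. By (4.3), $q\ge0$ on $L_t(0)$. For large $k$, Condition B($d_t$) provides bounded $\eta^k$ with
$$\tau_k(\xi^k,\eta^k)\in G_t,\qquad q(\eta^k-\bar\eta)\le\varepsilon .$$
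Along a subsequence $\eta^k\to\eta$, and
$$h_t(\xi,\eta)\le h_t(\xi,\bar\eta)+h_t(0,\eta-\bar\eta)\le\sigma_t(\xi)+2\varepsilon .$$
Together with (4.2), this proves $(P_t)$ with $3\varepsilon$ in place of $\varepsilon$. The induction is complete, and (4.3) holds for $t=\theta$.

For $t<\theta$ we have $T_t=\{0\}$, so A(0) forces $L_t(0)=\{0\}$. A linearized process with $\xi_0=0$ therefore vanishes before stage $\theta$ and has $\xi_\theta=0$. By (4.1) and (4.3), its cost is at least $h_\theta(0,\eta_\theta)\ge0$. Part i) follows from (F).

Part ii) follows from $\partial H_t/\partial u=v_t'\,\partial g_t/\partial u$ and the last two relations in (2.2). If $U_t(0)$ is convex, it is contained in $T_t\subset L_t(0)$. ∎

We now supply the two lemmas.

**Lemma 1.** *Let $\psi$ be the support function of a polytope $\Pi\subset R^d$ with nonempty interior. Let $h$ be a real-valued sublinear function on $R^r$ of order at most $d$, and let $\bar\eta\in R^r$. Then there are $c\in R^r$ and a $d\times r$ matrix $P$ such that*
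$$c'\eta+\psi(P\eta)\ge h(\eta)\quad\text{for all }\eta,\qquad\text{with equality at }\bar\eta .$$

*Proof.* For $d=0$ the function $h$ is linear and there is nothing to prove. Let $d\ge1$. The set whose support function is $h$ can be written as $a(\Lambda)$, with $\Lambda\subset R^d$ compact and $a:R^d\to R^r$ affine. The set
$$Y=\{y;\ a(y)'\bar\eta\le h(\bar\eta)\}$$
contains $\Lambda$ and is a closed half-space or all of $R^d$. Choose a closed half-space $Y_0$ with $\Lambda\subset Y_0\subset Y$.

Move $\Pi$ rigidly into $Y_0$ so that one facet lies in the boundary of $Y_0$. Near a relative interior point of that facet the polytope coincides with $Y_0$. A large dilation about this point therefore gives an affine image $\Pi_1$ of $\Pi$ with $\Lambda\subset\Pi_1\subset Y$. Write $a(\Pi_1)=c+P'\Pi$. The support function of this set has both required properties. ∎

**Lemma 2.** *Suppose that a stage has defect $\delta$ and that every $L(\xi)$ is nonempty. Let $h(\xi,\eta)$ be real-valued and sublinear, of order at most $d$, with $h(0,\cdot)\ge0$ on $L(0)$. Then $\sigma(\xi)=\inf_{\eta\in L(\xi)}h(\xi,\eta)$ is real-valued and sublinear, of order at most $d+\delta$.*

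*Proof.* If $\eta\in L(\xi)$ and $\tilde\eta\in L(-\xi)$, then
$$h(\xi,\eta)+h(-\xi,\tilde\eta)\ge h(0,\eta+\tilde\eta)\ge0 .$$
Thus $\sigma$ is real-valued. It is sublinear because $L$ is a convex cone.

Let $W$ be a subspace of codimension at most $d$ on which $h(\zeta)+h(-\zeta)=0$, and let $K$ be the kernel of $(C\ \ D)$. The projection of $K$ to the $\xi$-space is $V$. Hence the projection of $K\cap W$ has codimension at most $\delta+d$. For $\zeta=(\xi,\eta)\in K\cap W$, both $\zeta$ and $-\zeta$ belong to $L$, and so
$$0\le\sigma(\xi)+\sigma(-\xi)\le h(\zeta)+h(-\zeta)=0 .\qquad ∎$$

**Remark.** The function $h_t(0,\cdot)$ is linear on the kernel of $\partial f_t/\partial u$. For given dynamics, $d_t$ may therefore be replaced in the hypotheses by $\min(d_t,\operatorname{rank}\partial f_t/\partial u)$.

## 5. CONVERSE THEOREMS

We now allow the state to be $(x,y)\in R^n\times R^\nu$, where $y$ does not enter $g_t$. This changes neither $\delta_t$ and $\theta$ nor Conditions A and B.

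**Definition.** A sequence of stages is *universally regular* if, for every $\nu\ge0$ and all $C^1$ functions $f_t,\alpha_t$ for which the zero process is locally optimal in Problem 1, the multiplier rule holds at that process.

**Definition.** A stage is *tame* if the intersection of $G$ with some closed cube centered at $0$ is subanalytic. This is so when $g$ is semialgebraic, or analytic near $0$.

We use the following facts [11]. Sets described by first-order formulas in compact subanalytic sets and polynomial inequalities are definable in the o-minimal structure $R_{\rm an}$. A point in the closure of a definable set is the limit of a definable curve in that set. A definable function on $(0,b)$ is, on some smaller interval $(0,b_1)$, of class $C^1$ and either constant or strictly monotone. Its derivative is again definable.

**Theorem 2.** *A sequence of tame stages is universally regular if and only if stage $t$ satisfies A($d_t$) for every $t$, and B($d_t$) for every $t>\theta$. If one of these conditions fails, there is a problem with $\nu=r$ in which the zero process is the unique global optimum and the multiplier rule fails.*

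*Proof.* Sufficiency is Theorem 1. For the converse it is enough to find $C^1$ dynamics with $f_t(0)=0$, and linear costs $\ell_t$, such that

(a) $\ell\ge0$ on the tangent cone $\mathcal T$ of the set of admissible processes;

(b) $\ell<0$ for some linearized process with initial state $0$.

Indeed, include $y_t$ in $z_t$ and put $\|z\|=\max_t|z_t|$. Let $\rho(s)$ be the supremum of $0$ and of the numbers $-\ell(z)/\|z\|$, over admissible $z$ with $0<\|z\|\le s$. This function is bounded and nondecreasing, and $\rho(0+)=0$ by (a). With $\omega$ from Lemma 3 below, the costs $\alpha_t=\ell_t+\omega(|z_t|)$ are $C^1$ and have derivative $\ell_t$ at $0$. Every admissible $z\ne0$ satisfies
$$J(z)\ge\ell(z)+\omega(\|z\|)>0 .$$
By (b) and (F), there are no multipliers.

In the constructions below, all states $x_j$ and costs $\ell_j$ that are not specified are zero. Every member of $\mathcal T$ is a linearized process.

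When the stage $t$ under consideration is later than $\theta$, we choose a unit vector $a\in T_\theta$ and put $\tau=a'u_\theta$. The corresponding quantity for a linearized process is $\hat\tau=a'\eta_\theta$. The first component of $y$ carries $\tau$ up to stage $t$. After stage $t$, the vector $y$ is free to carry any linear function of $(\tau,u_t)$ with values in $R^r$.

*Case 1: A($d_t$) fails for some $t<\theta$.* Then $T_t=\{0\}$, while $L_t(0)$ contains some $\bar\eta\ne0$. The cost $\ell_t=-\bar\eta'u_t$ satisfies (a) and (b).

*Case 2: $L_t(\bar\xi)$ is empty for some $t>\theta$ and some $\bar\xi$.* Let $\Delta(s)\in[0,\infty]$ be the distance from $0$ to $U_t(s\bar\xi)$. Then $s/\Delta(s)\to0$ as $s\downarrow0$, since otherwise a limit would give an element of $L_t(\bar\xi)$. Put
$$\kappa(\tau)=\min\Big(1,\ \sup_{0<s\le\tau}s/\Delta(s)\Big).$$
Let $\beta$ be the function given by Lemma 3 for $\rho=\sqrt\kappa$, and take
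$$x_t=\gamma(\tau)=\beta(\tau)\bar\xi,\qquad \ell_\theta=-\tau .$$
For small $\tau>0$ we have $0<\beta(\tau)\le\tau$. Every $u_t\in U_t(x_t)$ therefore satisfies
$$\tau\sqrt{\kappa(\tau)}<\beta(\tau)\le\kappa(\tau)|u_t|,$$
so that $\tau<\sqrt{\kappa(\tau)}\,|u_t|$. Hence $\hat\tau\le0$ on $\mathcal T$, which is (a). The derivative of $\gamma$ vanishes at $0$. Thus $\eta_\theta=a$, with all other decisions zero, gives a linearized process of cost $-1$.

From now on we may assume that $L_j(\xi)$ is nonempty for all $j>\theta$ and all $\xi$. Fix $t\ge\theta$. We first turn the later stages into a penalty.

For $j>t$ let $E_j$ be an $n\times\delta_j$ matrix whose range is complementary to $V_j$. For $w=(w_j)_{j>t}\in R^{d_t}$, with $w_j\in R^{\delta_j}$, put
$$\psi(w)=\sum_{j>t}\ \min\{e_j(E_jw_j,\eta);\ \eta\in L_j(E_jw_j)\}.$$
Each of these linear programs is feasible and bounded below by $0$. Its value can be $0$ only if $E_jw_j\in V_j$, that is, only if $w_j=0$. Thus $\psi$ is polyhedral, sublinear, and positive away from $0$. It is therefore the support function of a polytope with nonempty interior in $R^{d_t}$.

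Let $w$ be a linear function of the vector stored in $y$ at stage $t$, and set
$$x_j=E_jw_j,\qquad \ell_j=e_j\qquad(j>t). \tag{5.1}$$
Along a linearized process, let $\hat w$ be the value corresponding to $w$. The stages after $t$ then cost at least $\psi(\hat w)$, and suitable $\eta_j$ give equality.

*Case 3: A($d_t$) fails for some $t\ge\theta$.* There are $q\in Q_{d_t}$ and $\bar\eta\in L_t(0)$ with $q\ge0$ on $T_t$ and $q(\bar\eta)<0$. Lemma 1 gives $c$ and $P$ with
$$c'\eta+\psi(P\eta)\ge q(\eta)\quad\text{for all }\eta, \tag{5.2}$$
and with equality at $\bar\eta$. Take $\ell_t=c'u_t$, $w=Pu_t$, and (5.1).

Since $x_t=0$, each member of $\mathcal T$ has $\eta_t\in T_t$ and costs at least $q(\eta_t)\ge0$. The linearized process that vanishes before $t$, has $\eta_t=\bar\eta$, and continues optimally costs $q(\bar\eta)<0$.

*Case 4: the second requirement of B($d_t$) fails for some $t>\theta$.* Let it fail for $q$, $(\bar\xi,\bar\eta)$ and $\varepsilon$. Let $G^0$ be the intersection of $G_t$ with a cube as in the definition of tameness. Let $S$ be the set of triples $(\tau,\xi,\lambda)$ with $\tau,\lambda>0$ such that
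$$q(\eta-\bar\eta)>\varepsilon\quad\text{whenever}\quad\lambda|\eta|\le1\ \text{ and }\ (\tau\xi,\tau\eta)\in G^0 . \tag{5.3}$$
This set is definable. Taking $\lambda=1/M$ shows that $(0,\bar\xi,0)$ lies in its closure.

Choose a definable curve in $S$ tending to that point. Its first coordinate is strictly monotone near the end, so the curve can be written as $(\tau,\xi(\tau),\lambda(\tau))$ for small $\tau>0$. Put $\gamma(\tau)=\tau\xi(\tau)$. Each component of $d\gamma/d\tau$ is monotone near $0$, and so has a limit, possibly infinite. By l'Hôpital's rule $d\gamma/d\tau\to\bar\xi$. After shortening the interval, we extend $\gamma$ to a $C^1$ curve on $R$ with $\gamma(\tau)=\tau\bar\xi$ for $\tau\le0$.

Choose $c$ and $P$ satisfying (5.2) for the present $q$. Take (5.1) together with
$$x_t=\gamma(\tau),\qquad w=P(u_t-\tau\bar\eta),\qquad \ell_t=c'(u_t-\tau\bar\eta)-\varepsilon\tau .$$
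A member of $\mathcal T$ costs at least
$$q(\eta_t-\hat\tau\bar\eta)-\varepsilon\hat\tau . \tag{5.4}$$

If $\hat\tau>0$, there are admissible processes tending to $0$ with $\tau^k>0$ and $u_t^k/\tau^k\to\eta_t/\hat\tau$. For large $k$, (5.3) applies to $\eta=u_t^k/\tau^k$. In the limit, (5.4) is nonnegative.

If $\hat\tau\le0$, both $(\hat\tau\bar\xi,\eta_t)$ and $-\hat\tau(\bar\xi,\bar\eta)$ belong to $L_t$. Hence $\eta_t-\hat\tau\bar\eta\in L_t(0)$, where $q\ge0$, and (5.4) is again nonnegative. This proves (a).

Finally, take $\eta_\theta=a$, $\eta_t=\bar\eta$, and all other decisions zero. This is a linearized process with $\xi_t=\bar\xi$, $\hat w=0$ and cost $-\varepsilon$, which proves (b). ∎

**Lemma 3.** *Let $\rho\ge0$ be bounded and nondecreasing on $(0,\infty)$, with $\rho(0+)=0$. There is a $C^1$ function $\omega$ on $R$ that vanishes for $s\le0$ and satisfies $\omega(s)>s\rho(s)$ for $s>0$.*

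*Proof.* The function $\rho_1(s)=s^{-1}\int_s^{2s}\rho$ is continuous and nondecreasing, is at least $\rho(s)$, and tends to $0$ with $s$. Take $\omega(s)=s^2+\int_0^{2s}\rho_1$ for $s>0$. ∎

**Remark.** For polynomial constraints with rational coefficients, Conditions A and B at the origin are first-order sentences about real numbers. By Theorem 2 and Tarski's decision procedure, universal regularity is then decidable.

Tameness was used only to pass a curve through $S$. It can be dropped if the initial state is allowed to move.

**Theorem 3.** *For arbitrary $C^1$ constraints the following are equivalent.*

i) *Stage $t$ satisfies A($d_t$) and B($d_t$) for every $t=0,\dots,N-1$.*

ii) *Let $\nu\ge0$, let $f_t,\alpha_t$ be $C^1$, and let $X\subset R^{n+\nu}$ be a closed set containing $0$. If the zero process is locally optimal when the initial state ranges over $X$, then for each $\xi$ in the tangent cone of $X$ there are multipliers satisfying (2.2) and $p_{-1}'\xi\le0$.*

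*Proof.* Under i), the induction in Theorem 1 continues down to $(P_0)$. Local optimality gives $\sigma_0(\xi)\ge0$ for every $\xi$ tangent to $X$, and ii) follows from (F).

If i) fails, we repeat Cases 2 to 4, now for any $t\ge0$. In Case 3 take $X=\{0\}$. In Cases 2 and 4 let $\tau$ be the first component of $y_0$, restricted to a compact set $\Theta$. The set $X$ consists of the initial states with $y_0=(\tau,0,\dots,0)$, $\tau\in\Theta$, and with $x_0=0$ if $t>0$, or $x_0=\gamma(\tau)$ if $t=0$.

In Case 2 take $\Theta=[0,1]$ and charge the cost $-\tau$ at stage $0$.

In Case 4 define $S$ with $G^0=G_t$. Choose $(\tau_k,\xi^k,\lambda_k)\in S$ tending to $(0,\bar\xi,0)$, with $\tau_{k+1}<\tau_k/4$. Put $\Theta=\{0,\tau_1,\tau_2,\dots\}$ and
$$\gamma(\tau)=\tau\bar\xi+\sum_k\tau_k\,\chi(\tau/\tau_k)\,(\xi^k-\bar\xi),$$
where $\chi$ is smooth, is supported in $(1/2,2)$, and has $\chi(1)=1$. The terms of the sum have disjoint supports, and their derivatives tend uniformly to $0$. Hence $\gamma$ is $C^1$, has derivative $\bar\xi$ at $0$, and satisfies $\gamma(\tau_k)=\tau_k\xi^k$.

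The proofs of (a) and the correction of the cost are unchanged. In each case the linearized process of negative cost starts at a vector tangent to $X$. By (F), ii) fails. ∎

## 6. CONDITIONS COMMON TO ALL STAGES

Consider the following two properties of a single stage.

**Condition I.** Every $L(\xi)$ is nonempty, and $\operatorname{dist}(\eta,U(\xi))=o(|\xi|+|\eta|)$ as $(\xi,\eta)\to0$ in $L$.

**Condition II.** The closed convex hull of $T$ is $L(0)$. Moreover, for each $\varepsilon>0$ there is $M>0$ such that, whenever $|x|<1/M$, some $u\in U(x)$ satisfies $|u|\le M|x|$ and $e(x,u)\le\varepsilon|x|$.

The second part of Condition II says that the active constraints can be kept nearly active when the state moves.

**Theorem 4.** *Fix $n$ and $r$. Let $\mathcal K$ be a class of tame stages, at least one of which has $T\ne\{0\}$. Every finite sequence of members of $\mathcal K$ is universally regular if and only if all members satisfy Condition I or all members satisfy Condition II. The "if" part does not require tameness.*

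*Proof.* The "if" part follows from Theorem 1 and Lemma 4 below. Under Condition II all the $d_t$ are zero.

For the converse, put a member with $T\ne\{0\}$ at stage $0$, so that $\theta=0$, and put an arbitrary member at stage $1$.

Suppose that some member has positive defect. Append $r$ copies of it. Then $d_1\ge r$, and Theorem 2 shows that the arbitrary member satisfies B($r$). By Lemma 4 it satisfies Condition I.

Otherwise every defect is zero. Theorem 2 with $N=2$ shows that the arbitrary member satisfies A(0) and B(0). By Lemma 4 it satisfies Condition II. ∎

**Lemma 4.** i) *Condition I is equivalent to B($r$), and implies A($d$) and B($d$) for all $d$.*

ii) *Condition II holds if and only if $\delta=0$ and both A(0) and B(0) hold.*

*Proof.* i) Assume Condition I. Taking $\xi=0$ gives $T=L(0)$, and hence A($d$). The set $L(\xi)$ is nonempty when $\xi$ is a coordinate vector or its negative. By taking nonnegative combinations, each $L(\xi)$ contains a vector $b(\xi)$ with $|b(\xi)|=O(|\xi|)$.

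Let $(\bar\xi,\bar\eta)\in L$. Apply Condition I to $\tau(\xi,\bar\eta+b(\xi-\bar\xi))\in L$. We obtain $\eta$ with $(\tau\xi,\tau\eta)\in G$, and $\eta\to\bar\eta$ as $\tau\downarrow0$ and $\xi\to\bar\xi$. This gives B($d$).

Conversely, assume B($r$) and suppose that Condition I fails. Then there are $c>0$, $\tau_k\downarrow0$ and unit vectors $(\xi^k,\eta^k)\in L$, converging to some $(\bar\xi,\bar\eta)$, with
$$\operatorname{dist}(\tau_k\eta^k,U(\tau_k\xi^k))\ge c\tau_k .$$
The support function $q$ of a simplex containing the unit ball belongs to $Q_r$ and satisfies $q\ge|\cdot|$. Condition B($r$), with this $q$ and $\varepsilon=c/2$, gives a contradiction.

ii) The first part of Condition II is A(0). Assume the second part. Taking $x=\tau\xi$ and letting $\tau\downarrow0$, we find $\eta\in L(\xi)$ with $e(\xi,\eta)\le\varepsilon|\xi|$. So $L(\xi)$ is nonempty and $C\xi$ is arbitrarily close to the range of $D$. Thus $\delta=0$.

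A member of $Q_0$ that is nonnegative on $L(0)$ has the form $q(\eta)=\mu'D\eta$ with $\mu\ge0$. Let $(\bar\xi,\bar\eta)\in L$, and let $\tau\eta$ be the decision given by Condition II at $x=\tau\xi$. As $\tau\downarrow0$ and $\xi\to\bar\xi$, the components of $C\xi+D\eta$ are at least $-o(1)$, and their sum is at most $\varepsilon|\xi|$. Therefore
$$q(\eta-\bar\eta)\le\mu'(C\bar\xi+D\eta)\le\varepsilon|\bar\xi|\sum_i\mu^{(i)}+o(1).$$
Since $\varepsilon$ is arbitrary, B(0) holds.

Conversely, assume $\delta=0$ and B(0). For a unit vector $\bar\xi$, choose $\bar\eta$ with $C\bar\xi+D\bar\eta=0$. Apply B(0) with $q=e(0,\cdot)$ and $\varepsilon/2$. For $\xi$ near $\bar\xi$ and small $\tau$, we obtain a bounded $\eta$ with $(\tau\xi,\tau\eta)\in G$ and
$$e(\xi,\eta)=e(\xi-\bar\xi,\eta-\bar\eta)\le\varepsilon .$$
A finite cover of the unit sphere gives the second part of Condition II. ∎

**Remark.** Suppose that $D\eta^0>0$ for some $\eta^0$. Then every $L(\xi)$ is nonempty. For each $\varepsilon>0$, the point $(\xi,\eta+\varepsilon|\zeta|\eta^0)$ lies in $G$ for all small $\zeta=(\xi,\eta)\in L$. So Condition I holds.

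Arimoto's rank condition says that $D$ has full row rank. It gives such an $\eta^0$ and also $\delta=0$. By Lemma 4 it implies both Condition I and Condition II. In particular, Theorem 1 contains [1, Theorem 1].

## 7. COUNTER-EXAMPLES

**Example 1: Conditions I and II cannot be merged.** Let $n=r=1$ and $x_0=0$. Minimize $J=-u_0+2u_2$ subject to
$$x_1=u_0,\qquad x_2=x_1-u_1,\qquad \pm x_1u_1\ge0,\qquad u_2\pm x_2\ge0 .$$
If $u_0\ne0$, then $u_1=0$ and $J\ge|u_0|$. If $u_0=0$, then $J=2u_2\ge0$. So the zero process is optimal. The linearized process with decisions $(1,1,0)$ costs $-1$, so there are no multipliers.

Stage 0 is unconstrained and satisfies both conditions. Stage 1 satisfies Condition II, with $u=0$, but not Condition I. Stage 2 satisfies Condition I but has defect $1$, so it does not satisfy Condition II. Imposing the same constraints on the first coordinates shows that the two conditions are incomparable for all $n,r\ge1$.

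If the constraints of stages 1 and 2 are interchanged, Theorem 1 gives the multiplier rule for all dynamics and costs. The order of the stages therefore matters.

**Example 2: every order occurs.** Let $1\le k<r$. At stage $t$ require that $u\ge0$ and that at most $k$ components of $u$ be positive:
$$u^{(i)}\ge0,\qquad -\sum_{i_0<\dots<i_k}u^{(i_0)}\cdots u^{(i_k)}\ge0 .$$
Here $\delta=0$, $T=U(0)$, and $L(\xi)$ is the whole nonnegative orthant.

If $d<k$, Carathéodory's theorem for cones shows that the values of $d+1$ linear forms at a point of the orthant are also taken at a point of $T$. Hence A($d$) and B($d$) hold. If $d\ge k$, the function $q(\eta)=\max_{1\le i\le k+1}(-\eta^{(i)})$ violates A($d$).

Suppose that the other stages are tame and satisfy Condition I. By Theorem 2, the sequence is universally regular exactly when
$$\delta_{t+1}+\dots+\delta_{N-1}<k .$$
Yet, whatever the dynamics, there is a linearized process with $\xi_0=0$ and $\eta_t=(1,\dots,1)$, and it is not tangent to the admissible set. Thus Abadie's condition for the whole horizon always fails here. So do all the conditions that imply it, including the local error bound and the condition of [6].

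**Example 3: tameness cannot be omitted from Theorem 2.** Let $n=r=1$ and $N=2$, with stage 0 unconstrained. Take $g_1(x,u)=-\varphi(x)$, where $\varphi\ge0$ is of class $C^\infty$ and vanishes exactly on $\{0,\pm1,\pm1/2,\pm1/3,\dots\}$. Condition B(0) fails at stage 1, because $U_1(x)$ is empty at points arbitrarily near $0$.

For any dynamics, however, $x_1$ is a continuous function of $u_0$. By the intermediate value theorem, admissible values of $u_0$ accumulate at $0$ from both sides. Since $u_1$ is free, both derivatives of $J$, as a function of $(u_0,u_1)$, vanish when the zero process is locally optimal. The multiplier rule then holds with $v_1=0$, so the sequence is universally regular.

## REFERENCES

1. S. Arimoto. On an optimization problem for discrete-time control systems. RIMS Kôkyûroku 16 (1966), 53–76.
2. J. Doležal. Necessary optimality conditions for discrete systems with state-dependent control region. Kybernetika 11 (1975), no. 6.
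3. T. L. Magnanti. Non-linear programming and the maximum principle for discrete time optimal control problems. RAIRO Recherche opérationnelle 9 (1975), no. V3, 75–91.
4. R. Kipka and R. Gupta. The discrete-time geometric maximum principle. arXiv:1707.03873.
5. R. Andreani, J. F. M. Ascona and V. A. de Oliveira. A weak maximum principle for discrete optimal control problems with mixed constraints. J. Optim. Theory Appl. (2024).
6. R. Andreani, G. Haeser, M. L. Schuverdt and P. J. S. Silva. Two new weak constraint qualifications and applications. SIAM J. Optim. 22 (2012), 1109–1135.
7. M. Guignard. Generalized Kuhn–Tucker conditions for mathematical programming problems in a Banach space. SIAM J. Control 7 (1969), 232–241.
8. F. J. Gould and J. W. Tolle. A necessary and sufficient qualification for constrained optimization. SIAM J. Appl. Math. 20 (1971), 164–172.
9. G. Haeser and A. Ramos. Constraint qualifications for Karush–Kuhn–Tucker conditions in multiobjective optimization. J. Optim. Theory Appl. 187 (2020), 469–487.
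10. J.-P. Penot. Differentiability of relations and differential stability of perturbed optimization problems. SIAM J. Control Optim. 22 (1984), 529–551.
11. L. van den Dries and C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84 (1996), 497–540.
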